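# Error Quantification Saves an Inverse-Ackermann Term: Minimax Excess Width of Online Conformal Inference for Scores of Bounded Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Many online conformal methods adjust the threshold of their prediction sets using only miscoverage indicators. Error-quantified Conformal Inference (Wu et al., 2025) also uses the distance between the score and the threshold, and reports tighter sets. We determine how much this information can be worth, in the worst case over $T$ scores in $[0,B]$ with total variation at most $V$. A method may miscover $\alpha T$ times and is charged its *excess width*, the total amount by which its thresholds exceed the scores. For $\alpha\le 1/2$ and $B\le V\le \alpha BT$, the minimax excess width is $\Theta(V/\alpha)$ when errors are observed. With indicators alone it is $\Theta\big(V/\alpha+V\Lambda(BT/V)\big)$, where $\Lambda$ is the inverse Ackermann function. For fixed $\alpha$, the advantage of error quantification is therefore unbounded, but it grows more slowly than the iterated logarithm. The upper bound is attained by a deterministic method that knows neither $T$ nor $V$. The lower bound also holds for randomized methods, and rests on the Schreier families of Banach space theory.

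## 1 Introduction

Prediction sets for time series must stay calibrated under dependence and distribution shift, and must be small enough to be useful. Conformal inference (Vovk et al., 2005) gives calibrated sets for exchangeable data. Its online versions, beginning with Gibbs and Candès (2021), drop exchangeability and control the long-term frequency of miscoverage.

Several of these methods output the labels whose non-conformity score is at most a threshold $q_t$. They then update $q_t$ from one bit, which records whether the true score $s_t$ exceeded it. Wu et al. (2025) argued that this bit is too coarse, since it does not tell a near miss from a gross one. Their Error-quantified Conformal Inference (ECI) adds feedback based on the error $s_t-q_t$, and gives shorter intervals in experiments. Their theorems concern coverage only. This leaves open how narrow the sets can be made, and how much of the gain requires the error at all.

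In this paper we answer both questions in the minimax sense, for scores in $[0,B]$ with total variation at most $V$ over $T$ steps. We measure efficiency by the excess width $\sum_t(q_t-s_t)_+$ and write $N=BT/V$. Throughout this summary, $\alpha\le1/2$ and $B\le V\le\alpha BT$. Our contributions are the following.

- **A lower bound.** Every deterministic indicator-only method with at most $\alpha T$ miscoverages has worst-case excess width at least $\frac V2(\Lambda(N)-9)$. For randomized methods with coverage in expectation, the bound is $\frac V2((1-\alpha)\Lambda(N)-9)$. Methods that observe the error have minimax excess width $\Theta(V/\alpha)$, so no constant factor can make up for discarding it.

- **A matching method.** We construct Sweeping Conformal Inference (SCI). It uses only indicators, keeps the miscoverage frequency at most $\alpha$ at all times, and has excess width $O(V/\alpha+V\Lambda(N))$. It shows that the leading constants $1/2$ and $(1-\alpha)/2$ are exact when $\alpha$ is fixed and both $V/B$ and $N$ tend to infinity.

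- **The room for improving ECI.** Let $\alpha\le1/5$, and let the variation per step be at most $B/n$ on average, for an integer $n\ge1/\alpha$. With any fixed learning rate, sigmoid ECI either loses long-term coverage or has worst-case excess width at least $\frac{B}{20}\sqrt{\alpha/n}$ per step. SCI achieves order $\frac Bn(1/\alpha+\Lambda(n))$. Thus the polynomial part of the possible improvement is available without observing any error.

## 2 Background and problem setup

### 2.1 Conformal inference for sequential data

Online gradient descent (OGD) on the quantile loss updates $q_{t+1}=q_t+\eta(\mathrm{err}_t-\alpha)$, where $\mathrm{err}_t=\mathbf 1\{s_t>q_t\}$ (Angelopoulos et al., 2023). It uses only indicators, as do its scale-free and decaying variants (Bhatnagar et al., 2023; Angelopoulos et al., 2024). ECI updates
$$q_{t+1}=q_t+\eta\big[\mathrm{err}_t-\alpha+(s_t-q_t)f'(s_t-q_t)\big],\tag{1}$$
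where $f$ is a smoothed step function such as a sigmoid.

Several recent papers prove limits on online conformal inference. Srinivas (2025) characterizes the trade-off between miscoverage and length relative to the best fixed interval. Liang et al. (2026) give minimax rates for conditional coverage error under drift. Gui et al. (2026) and Liu (2026) determine the cost of enforcing pathwise coverage when the data are i.i.d. Methods for limited feedback are studied by Gollapudi et al. (2026) and Yang et al. (2026). Our question is different: we fix the coverage requirement and compare the best widths attainable under two kinds of feedback.

### 2.2 Search with comparisons

The closest earlier work is that of Paes Leme et al. (2021), who track a moving buyer value from binary feedback. For average drift $\bar\epsilon$ and arbitrary rates of change, they obtain average absolute loss $\tilde O(\bar\epsilon\log T)$. For non-increasing rates of change, they obtain revenue loss $\tilde O(\bar\epsilon^{1/2})$. The outer loop of SCI follows their scheme of holding a safe value, checking it occasionally, and doubling or halving a radius. We allow arbitrary rates of change, impose a budget on misses, and resolve the overhead far below the logarithmic scale.

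Sweeps that stop at the first expensive answer appear in Kleinberg and Leighton (2003). Slowly growing hierarchies appear in unbounded search, where all comparisons cost the same (Bentley and Yao, 1976; Reingold and Shen, 1991).

Our lower bound borrows the Schreier families (Alspach and Argyros, 1992) and repeated averages (Argyros et al., 1998). It is known that such averages give small mass to Schreier sets of lower order; see also Argyros and Deliyanni (1997). We reprove this with explicit bounds. The new step is to show that the score drops which a method can locate with few covering steps form a Schreier set.

### 2.3 Problem setup

At time $t$ a method chooses $q_t\in\mathbb R$ and outputs $\hat C_t=\{y:S_t(X_t,y)\le q_t\}$. Let $s_t=S_t(X_t,Y_t)$. We say that the step *misses* if $s_t>q_t$ and *covers* otherwise.

**Assumption 1.** The scores form an arbitrary sequence in $[0,B]$, and $B$ is known.

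Assumption 1 is in force throughout. Define the excess width and the total variation by
$$W_T=\sum_{t=1}^T(q_t-s_t)_+,\qquad V_T=\sum_{t=2}^T|s_t-s_{t-1}|.$$
For absolute residual scores, $2W_T$ is the total length that could be removed from the intervals by lowering thresholds without losing a covered label. A miss counts against coverage, but its size is not charged.

A method is *indicator-only* if $q_t$ is a function of $\mathrm{err}_1,\dots,\mathrm{err}_{t-1}$. It is *error-quantified* if $q_t$ may depend on all past errors, or equivalently on all past scores. A randomized method may also use an independent seed.

Call a method *$(\alpha,T,V)$-valid* if $\mathbb E\sum_{t\le T}\mathrm{err}_t\le\alpha T$ on every fixed sequence with $V_T\le V$. The method may know $T$ and $V$. The minimax excess width is
$$\mathcal W=\inf_{\text{valid methods}}\ \sup_{V_T\le V}\ \mathbb E\,W_T .$$
We write $\mathcal W^{\rm ind}$ and $\mathcal W^{\rm eq}$ for its values under the two kinds of feedback.

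Following Cormen et al. (2009), define Ackermann's functions on the non-negative integers by
$$A_0(x)=x+1,\qquad A_{k+1}(x)=A_k^{(x+1)}(x),$$
where the superscript denotes iteration. The inverse Ackermann function is
$$\Lambda(y)=\min\{k\ge1:A_k(1)\ge y\}.$$
It tends to infinity, although $\Lambda(y)\le4$ for $y\le2^{2048}$.

## 3 Sweeping conformal inference

### 3.1 Recovering the error via sweeps

An indicator-only method can handle a rise in the score by doubling its step until it covers. A drop of unknown size $x$ is harder, because each threshold that remains too high costs about $x$. Doubling downwards pays this cost about $\log x$ times.

The alternative is a *sweep*: start far too low and raise the threshold until it first covers. A sweep pays for one cover but uses many misses. Large drops are rare when variation is bounded, so the method can afford a long sweep once it knows that the drop is large. Each cover certifies a larger drop and so permits a longer sweep. The range that can be resolved with $k+1$ covers is then obtained by iterating the range for $k$ covers, which is Ackermann's recursion.

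Below, to *play* a threshold means to use it for one time step.

**Algorithm 1 (SCI).** Set $z=B/2$, $\delta=B$ and $H=\lceil30/\alpha\rceil$. For rounds $i=1,2,\dots$:

1. *Hold.* Play $z+\delta$ until $H$ covers have occurred, doubling $\delta$ after every miss.
2. *Check.* Play $z-\delta$. If it misses, set $e=0$. Otherwise obtain $e$ from Algorithm 2. Then set $\delta\leftarrow2^e\delta$.
3. *Refine.* Let $I=[z-\delta,z+\delta]$. Do the following twice: play the midpoint of $I$, and replace $I$ by its upper half after a miss or its lower half after a cover.
4. *Update.* Let $z$ be the midpoint of $I$, and set $\delta\leftarrow\max\{\delta/2,\ B/(i+1)^2\}$.

**Algorithm 2 (Search).** To *probe index $j$* means to play $z-2^{j^3}\delta$. Start with $l=k=0$. Each pass first probes $A_k(l)$ and then does one of the following.

- *Climb*, if the probe covers. Set $l\leftarrow A_k(l)$ and then $k\leftarrow l$.
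- *Descent*, if it misses and $k\ge1$. Set $k\leftarrow k-1$. Probe $A_k^{(r)}(l)$ for $r=l,l-1,\dots,1$, stopping at the first cover. If there is a cover, set $l$ to its index.
- *Final descent*, if it misses and $k=0$. Play $z-2^h\delta$ for the integers $l^3<h<(l+1)^3$ in decreasing order, stopping at the first cover. Return the $e$ for which $z-2^e\delta$ was the last threshold to miss.

The pass after a descent begins by repeating the most recent miss. This guards against a further drop during the search.

### 3.2 Extended versions

**SCI-exact.** SCI may cover more often than required. To obtain long-term miscoverage exactly $\alpha$, we insert forced misses, as in the truncation of Gui et al. (2026). Let $\gamma(t)=30+16\log_2t$. Whenever $1+\sum_{r<t}\mathrm{err}_r\le\alpha t-\gamma(t)$, SCI-exact plays a negative threshold and pauses SCI for that step. It is still indicator-only.

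**SCI-shadow.** Suppose that at each step the method may also compare $s_t$ with one number of its choice, free of charge. SCI-shadow replaces Step 2 as follows. While playing negative thresholds, it compares the successive scores with $z-2^e\delta$ for $e=0,1,2,\dots$. It stops at the first $e$ for which the score is larger, and sets $\delta\leftarrow2^e\delta$. Any error-quantified method can make these comparisons.

### 3.3 Distribution-free guarantees

All proofs are in Appendix A. The first result concerns coverage and needs no bound on the variation.

**Theorem 1.** Let $\alpha\in(0,1)$. For all $T,L\ge1$ and $t_0\ge0$, SCI and SCI-shadow satisfy
$$\sum_{t=1}^T\mathrm{err}_t\le\alpha T,\qquad \sum_{t=t_0+1}^{t_0+L}\mathrm{err}_t\le\alpha L+\gamma(t_0+1).$$
SCI-exact satisfies $-\gamma(T)-1\le\sum_{t\le T}(\mathrm{err}_t-\alpha)\le0$.

**Theorem 2.** Let $\alpha\in(0,1)$, $V>0$ and $N=BT/V$. On every sequence with $V_T\le V$, SCI and SCI-exact satisfy
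$$W_T\le\frac{V+B}{2}\Big(\Lambda(N)+\log_2\big(\Lambda(N)+1\big)\Big)+\frac{900\,(V+B)}{\alpha}.$$
SCI-shadow satisfies $W_T\le900(V+B)/\alpha$.

None of the three methods uses $T$ or $V$. The last bound shows that one free comparison per step removes the inverse-Ackermann term.

## 4 Lower bounds

### 4.1 Results for indicator feedback

Our main result is that the inverse-Ackermann term cannot be removed using indicators alone.

**Theorem 3.** Let $\alpha\in(0,1)$, $B\le V\le BT$ and $N=BT/V$. Consider any $(\alpha,T,V)$-valid indicator-only method.

(a) Some fixed sequence with $V_T\le V$ gives $\mathbb E\,W_T\ge\frac V2\big((1-\alpha)\Lambda(N)-9\big)$.

(b) If the method is deterministic and $\alpha\le1/2$, some sequence with $V_T\le V$ gives $W_T\ge\frac V2\big(\Lambda(N)-9\big)$.

The hard sequences for (a) consist of dips below $B$ whose durations are proportional to their depths. A method that sweeps for too long misses a shallow dip entirely. A method with shorter sweeps needs many covers to locate a deep dip. We construct one distribution of depths that enforces this conflict at every level.

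### 4.2 Results for error-quantified feedback

**Theorem 4.** Let $\alpha\le1/2$ and $B\le V\le\alpha BT$. For both deterministic and randomized methods,
$$\frac{V}{576\,\alpha}\le\mathcal W^{\rm eq}\le\frac{2V}{\alpha}.$$

Combining the theorems gives the value of error quantification.

**Corollary 1.** Under the conditions of Theorem 4, for both deterministic and randomized methods,
$$\mathcal W^{\rm ind}\asymp\frac V\alpha+V\Lambda(N),\qquad \frac{\mathcal W^{\rm ind}}{\mathcal W^{\rm eq}}\asymp1+\alpha\Lambda(N),$$
with absolute constants. If $\alpha$ is fixed, $V/B\to\infty$ and $N\to\infty$, then
$$\frac{\mathcal W^{\rm ind}}{V\Lambda(N)}\longrightarrow\begin{cases}1/2&\text{for deterministic methods,}\\(1-\alpha)/2&\text{for randomized methods.}\end{cases}$$

### 4.3 Results for the ECI update

With a fixed learning rate, ECI is polynomially far from both minimax rates.

**Theorem 5.** Let $\alpha\le1/5$ and let $n\ge1/\alpha$ be an integer. Suppose that $f'\ge0$ and $|xf'(x)|\le2/5$ for all $x$. For every fixed $\eta>0$ and every $q_1$, there is a sequence with $V_T\le BT/n$ for all $T$ on which update (1) satisfies
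$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathrm{err}_t>\alpha\qquad\text{or}\qquad\liminf_{T\to\infty}\frac{W_T}{T}\ge\frac B{20}\sqrt{\frac\alpha n}.$$

Every sigmoid $f(x)=1/(1+\exp(-cx))$ with $c>0$ qualifies, since $|xf'(x)|\le|cx|\exp(-|cx|)\le\exp(-1)$. So does OGD, for which $f'=0$. The theorem does not cover the adaptive learning rates used in the experiments of Wu et al. (2025). On the same sequences, Theorem 2 gives SCI a long-term excess width of $O\big(\frac Bn(1/\alpha+\Lambda(n))\big)$ per step.

## 5 Conclusion

For bounded scores of bounded variation, with $\alpha\le1/2$ and $B\le V\le\alpha BT$, observing the error improves the minimax excess width by a factor of order $1+\alpha\Lambda(BT/V)$. The premise of ECI is thus correct in this model: indicators lose information that no method can recover at constant cost. The loss is nevertheless bounded by an absolute constant at any realistic problem size.

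These are worst-case statements about a criterion that ignores the size of a miss. They do not exclude larger gains on structured data or under other losses. Our constants are not optimized, and we make no claim about the empirical performance of SCI.

## A Proofs of main results

### A.1 Propositions

We use the following elementary facts. The value $A_k(x)$ exceeds $x$, is increasing in $x$, and is non-decreasing in $k$. Also,
$$A_1(x)=2x+1,\qquad A_2(x)=2^{x+1}(x+1)-1\ge x^2,\qquad A_{k+1}(1)=A_k(A_k(1)).$$
In particular $A_k(1)$ is strictly increasing in $k$, so $y\ge A_k(1)$ implies $\Lambda(y)\ge k$. Moreover $A_{k+1}(1)\ge2A_k(1)$ for $k\ge1$, and $A_k(1)\ge2^k$.

Put $\kappa(y)=\Lambda(y)+\log_2(\Lambda(y)+1)+4$.

**Proposition 1.** For $l\ge0$ and $N>0$, we have $\kappa(l)\le\kappa(N)+2l/N$.

*Proof.* We may assume $l>N$. The facts above give $\Lambda(2y)\le\Lambda(y)+1$. Hence $\Lambda(l)-\Lambda(N)\le\lceil\log_2(l/N)\rceil\le l/N$. The logarithmic term of $\kappa$ increases by no more than $\Lambda$ does. ∎

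We next analyze Step 2 of SCI. If the play of $z-\delta$ covers, we count it as a first climb of the search, ending with $l=k=0$. A *leg* is a maximal run of climbs together with the maximal run of descents that follows it. The final descent counts as a descent. In the next proposition, $\delta$ denotes its value at the start of Step 2.

**Proposition 2.** Step 2 terminates and has the following properties.

(a) Its last miss is at $z-2^e\delta$. If $e\ge1$, it contains a cover at $z-2^{e-1}\delta$.

(b) It contains at most $8e+1$ misses.

(c) A leg that ends with value $l$ contains at most $\kappa(l)$ covers. It contains a miss, and at most one cover after its last miss.

(d) The end values $l$ of its legs sum to at most $e$.

(e) In a leg other than the first, no threshold exceeds the last threshold that missed before the leg.

*Proof.* If $z-\delta$ misses, there are no legs and everything is immediate. Suppose it covers.

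Throughout the search, $k\le l$ and the index $l$ has been probed with a cover. Covering thresholds are non-negative, so $l$ is bounded. Every non-final pass either increases $l$, or keeps $l$ and decreases $k$. Hence no pair $(l,k)$ starts two passes, and the search terminates. Let $l_*$ be the final value of $l$, so that $l_*^3<e\le(l_*+1)^3$.

(a) The first claim is the definition of $e$. The exponent $e-1$ either covered in the final descent or equals $l_*^3$, which covered earlier.

(b) At most $l$ non-final descents start from a given value $l$, and each has at most $l+1$ misses. Together they have at most $\sum_{l\le l_*}l(l+1)\le2l_*^3$ misses. The final descent has at most $(l_*+1)^3-l_*^3\le6l_*^3+1$. The total is at most $8e+1$.

(c) Let $l_1<\dots<l_c$ be the values after the climbs of the leg. Then $l_{j+1}=A_{l_j}(l_j)\ge2l_j+1$, so $l_j\ge2^{j-1}-1$. If $c\ge3$, then $l\ge l_c\ge A_{l_{c-1}}(1)$, and so $\Lambda(l)\ge2^{c-2}-1$. In all cases $c\le2+\log_2(\Lambda(l)+1)$.

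A non-final descent starts from a value at least 1. If it lowers the level to $k$ and finds a cover, the new value is at least $A_k(1)$, so $k\le\Lambda(l)$. Levels strictly decrease along the descents of a leg, so at most $\Lambda(l)+1$ non-final descents contain a cover. The final descent adds at most one cover, giving $\kappa(l)$ in total. The other two claims hold because every descent begins with a miss and stops at its first cover.

(d) Every leg after the first increases $l$. The end values are therefore distinct, and their sum is at most $l_*(l_*+1)/2\le l_*^3<e$.

(e) Consider a non-final descent from value $l$ to level $k$. Its first probe is $A_{k+1}(l)=A_k^{(l+1)}(l)$. So, if $l'$ is the value after the descent, its last miss has index $A_k(l')$. This is the first probe of the next pass. If that pass starts a new leg, it sets $l$ to this index, and all later thresholds of the search are lower. ∎

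Step 1 also terminates, because $z+\delta\ge B$ after finitely many doublings. We use the following notation for round $i$:

- $z_i$ and $\delta_i$ are the values of $z$ and $\delta$ at its start;
- $\Delta_i$ is the value of $\delta$ after Step 2;
- $g_i=\log_2(\Delta_i/\delta_i)$, which equals $e$ plus the number of misses in Step 1;
- $\omega_i\le B$ is the difference between the largest and smallest scores in rounds $i-1$ and $i$ (in round 1 alone if $i=1$).

**Proposition 3.**

(a) For $i\ge2$, the last threshold that missed in round $i-1$ is at least $z_i-\delta_i/2$.

(b) For every step $t$ of round $i$, $|s_t-z_i|\le\delta_i/2+\omega_i$.

(c) $\Delta_i\le\max\{\delta_i,4\omega_i\}\le4B$.

(d) For $m\le n$, $\sum_{i=m}^ng_i\le n-m+2+2\log_2m$.

*Proof.* For $i=1$, part (b) holds because $|s_t-B/2|\le B/2$. For $i\ge2$, the final interval $I$ of round $i-1$ has midpoint $z_i$ and length $\Delta_{i-1}/2\le\delta_i$. By Proposition 2(a) and the rule in Step 3, its left endpoint is the last threshold that missed in that round. This proves (a).

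The right endpoint of $I$ is at least some threshold that covered in Step 1 or Step 3 of that round. So round $i-1$ contains a score at least $z_i-\delta_i/2$ and a score at most $z_i+\delta_i/2$. This proves (b).

For (c), suppose $\Delta_i>\delta_i$, so that $\delta_i\le\Delta_i/2$. If $e\ge1$, then $z_i-\Delta_i/2$ covered. If $e=0$, then $z_i+\Delta_i/2$ missed. In either case (b) gives $\Delta_i/2\le\Delta_i/4+\omega_i$, that is, $\Delta_i\le4\omega_i$. The bound $4B$ follows by induction.

For (d), use $\delta_{i+1}\ge\Delta_i/2$ to get $\sum_{i=m}^ng_i\le n-m+\log_2(\Delta_n/\delta_m)$. Then use $\Delta_n\le4B$ and $\delta_m\ge B/m^2$. ∎

The remaining two propositions serve the lower bound. Let $\mathcal S_0$ consist of the sets of positive integers with at most one element. Let $\mathcal S_{j+1}$ consist of the empty set and every set $F$ that is a union of at most $\min F$ members of $\mathcal S_j$. These are the Schreier families, in the form that does not require the pieces to be successive. We have $\mathcal S_j\subseteq\mathcal S_{j+1}$, and by induction each $\mathcal S_j$ is closed under taking subsets.

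**Proposition 4.** Suppose $k=\Lambda(N)-6\ge3$. There is a probability measure $\mu$ on the powers of $k$ in $[k^3,N/k^3]$ such that $\mu(F)\le2/k^3$ for every $F\in\mathcal S_k$.

*Proof.* Let $\Gamma=\{k,k^2,\dots\}$. For $x\in\Gamma$, put $G_0(x)=kx$ and $G_{j+1}(x)=G_j^{(x)}(x)$. Let $\mu_{0,x}$ be the point mass at $x$, and define
$$\mu_{j+1,x}=\frac1x\sum_{i=0}^{x-1}\mu_{j,x_i},\qquad x_i=G_j^{(i)}(x).$$
By induction, $\mu_{j,x}$ is supported on $\Gamma\cap[x,G_j(x))$. In particular the $i$th summand is supported on $[x_i,x_{i+1})$.

We show by induction on $j$ that $\mu_{j+1,x}(F)\le2/x$ for all $x\in\Gamma$ and $F\in\mathcal S_j$. For $j=0$, this holds because $\mu_{1,x}$ is uniform on $x$ points.

For $j\ge1$, we may assume that $F$ is a non-empty subset of the support. Choose $h$ with $x_h\le\min F<x_{h+1}$. Then $F$ is a union of at most $\min F\le x_{h+1}/k$ members of $\mathcal S_{j-1}$. The summands with $i<h$ give $F$ no mass. For $i>h$, the induction hypothesis gives
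$$\mu_{j,x_i}(F)\le\frac{x_{h+1}}{k}\cdot\frac2{x_i}\le2k^{-(i-h)}.$$
Therefore $\mu_{j+1,x}(F)\le\frac1x\big(1+\frac2{k-1}\big)\le\frac2x$.

Take $\mu=\mu_{k+1,k^3}$ and let $X$ be the largest point of its support. It remains to bound $X$. On $\Gamma$ we have $G_0(x)\le x^2\le A_2(x)$, and hence $G_j\le A_{j+2}$ by induction. Since $k^3\le2^{k+3}\le A_{k+3}(1)$,
$$X\le A_{k+3}(k^3)\le A_{k+4}(1),\qquad X^2\le A_2(A_{k+4}(1))\le A_{k+5}(1)<N.$$
The last inequality uses $k+5=\Lambda(N)-1$. As $X\ge k^3$, we get $X\le N/k^3$. ∎

Keep $k$, $\mu$ and $X$ as above, and fix $u>0$ with $uX\le B$. For $x$ in the support of $\mu$, a *dip of size $x$* is a block of $x$ consecutive steps with score $B-ux$.

A threshold $B-uy$ covers in this dip exactly when $y\le x$. Call such a cover *tight* if $y>x/k$, and *loose* otherwise. A loose cover has excess width at least $(1-1/k)ux$.

**Proposition 5.** Fix a deterministic indicator-only method and a history after which a dip begins. For $r\ge1$, let $E_r$ be the set of sizes $x$ for which the dip contains at least $r$ covers and the $r$th is tight. Then $E_r\in\mathcal S_r$. Consequently $\mu(E_r)\le2/k^3$ for $r\le k$.

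*Proof.* For $x\in E_r$, let $\tau_1(x)<\dots<\tau_r(x)\le x$ be the positions of the first $r$ covers within the dip, and put $\tau_0=0$. We prove the following by downward induction on $j$: every $F\subseteq E_r$ on which $\tau_0,\dots,\tau_j$ are constant belongs to $\mathcal S_{r-j}$. The case $j=0$ is the proposition.

Let $j=r$. All sizes in $F$ produce the same indicators before position $\tau_r$, so the method plays the same threshold $B-uy$ there. Tightness requires $y\le x<ky$, which holds for at most one power of $k$. Hence $F\in\mathcal S_0$.

Let $j<r$, let $F$ be non-empty, and put $x_0=\min F$. Take any $x\in F$. The runs on the dips of sizes $x_0$ and $x$ have the same indicators through position $\tau_j$. They then play the same thresholds up to and including the first position at which one of them covers. A threshold that covers for $x_0$ also covers for $x$, because the score in the larger dip is no higher. Therefore
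$$\tau_{j+1}(x)\le\tau_{j+1}(x_0)\le x_0 .$$
So $\tau_{j+1}$ takes at most $\min F$ values on $F$. Each of its level sets lies in $\mathcal S_{r-j-1}$ by induction, and hence $F\in\mathcal S_{r-j}$. ∎

### A.2 Proof of Theorem 1

**SCI.** By Proposition 2(b), round $i$ has at most $8g_i+3$ misses. By Proposition 3(d), rounds $m,\dots,n$ together have at most
$$11(n-m)+19+16\log_2m\tag{2}$$
misses.

Suppose time $T$ lies in round $n$. If $n\ge2$, then (2) with $m=1$ is at most $30(n-1)\le\alpha H(n-1)\le\alpha T$. Round 1 starts with $H$ covers at $3B/2$, misses at $-B/2$, and has two further steps. It therefore has at most three misses, all after time $H$. This proves the first inequality.

A window of $L$ steps that starts in round $m$ and ends in round $n$ satisfies $L\ge(n-m-1)H$. So (2) is at most $\alpha L+30+16\log_2m$. Since $m\le t_0+1$, the second inequality follows.

**SCI-shadow.** Its Step 2 has $e+1$ misses, and its free comparisons satisfy Proposition 2(a). The proofs of Proposition 3(b)–(d) apply with these comparisons in place of the plays of Step 2. The argument above is then unchanged.

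**SCI-exact.** Let $M_t$ be the number of misses up to time $t$. If no step up to $T$ is forced, then $M_T\le\alpha T$ by the result for SCI. Otherwise let $t_1$ be the last forced step, so that $M_{t_1}\le\alpha t_1-\gamma(t_1)$. By then SCI has made at most $t_1-1$ steps. Its window bound gives $M_T-M_{t_1}\le\alpha(T-t_1)+\gamma(t_1)$, and hence $M_T\le\alpha T$.

We prove $M_T>\alpha T-\gamma(T)-1$ by induction. If step $T$ is not forced, which includes $T=1$, this follows directly from the forcing rule. If it is forced, then
$$M_T=M_{T-1}+1>\alpha(T-1)-\gamma(T-1)\ge\alpha T-\gamma(T)-1.\qquad∎$$

### A.3 Proof of Theorem 2

Consider SCI, and let time $T$ lie in round $n\le T$. Repeat $s_T$ until this round ends. This adds no variation and does not decrease the excess width.

**Steps 1 and 3.** We have $\sum_{i\le n}\omega_i\le2V$. With $\Delta_0=0$, Proposition 3(c) gives
$$\Delta_i\le\Delta_{i-1}/2+B/i^2+4\omega_i.$$
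Summing yields $\sum_{i\le n}\Delta_i\le4B+16V$.

In round $i$, Steps 1 and 3 contain at most $H+2$ covers, all with thresholds at most $z_i+\Delta_i$. By Proposition 3(b), each has excess at most $\frac32\Delta_i+\omega_i$. The total over all rounds is at most
$$(H+2)(6B+26V).\tag{3}$$

**Step 2.** Every cover in Step 2 belongs to a leg. Number the legs of all rounds $p=1,\dots,P$ in time order, and let $l_p$ be their end values. Propositions 2(d) and 3(d) give
$$\sum_pl_p\le\sum_{i\le n}g_i\le n+1\le2T.\tag{4}$$

Let $m_p$ be the time of the last miss before leg $p$. It exists because round 1 contains a miss and no leg. Every leg contains a miss, so $m_1<\dots<m_P$. Put $m_{P+1}=\infty$.

No threshold in leg $p$ exceeds $q_{m_p}$. If the leg is not the first of its search, this is Proposition 2(e). If it is the first leg in round $i$, its thresholds are at most $z_i-\delta_i$. The miss $m_p$ then occurred in Step 1 of round $i$ or in round $i-1$, so $q_{m_p}\ge z_i-\delta_i/2$ by Proposition 3(a).

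Since $q_{m_p}<s_{m_p}$, a cover at time $t$ in leg $p$ has excess at most $s_{m_p}-s_t$. Define
$$D_p=\sum_{m_p<t\le m_{p+1}}(s_{t-1}-s_t)_+,\qquad D_{P+1}=0.$$
The total rise and total fall of the scores differ by at most $B$, so $\sum_pD_p\le(V+B)/2$.

A cover of leg $p$ that precedes $m_{p+1}$ has excess at most $\min\{B,D_p\}$. By Proposition 2(c), at most one cover of the leg comes after $m_{p+1}$. That cover precedes leg $p+1$, and hence precedes $m_{p+2}$, so its excess is at most $D_p+D_{p+1}$. By Propositions 2(c) and 1 and by (4), the excess from Step 2 is at most
$$\sum_p\kappa(l_p)\min\{B,D_p\}+(V+B)\ \le\ \kappa(N)\frac{V+B}2+\frac{4BT}{N}+(V+B).\tag{5}$$

Now $4BT/N=4V$ and $H+2\le30/\alpha+3$. Adding (3) and (5) gives
$$W_T\le\frac{V+B}2\Big(\Lambda(N)+\log_2\big(\Lambda(N)+1\big)\Big)+\Big(\frac{780}\alpha+85\Big)(V+B),$$
which proves the bound for SCI.

The forced steps of SCI-exact have no excess. Its other steps run SCI on a subsequence of length at most $T$ and variation at most $V$, so the same bound holds. In SCI-shadow, Step 2 has no excess and only (3) remains. ∎

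### A.4 Proof of Theorem 3

Both claims are trivial if $\Lambda(N)\le8$. Otherwise let $k=\Lambda(N)-6\ge3$, and take $\mu$ and $X$ from Proposition 4. Since $V\ge B$, we have $N\le T$, and so $X\le T/k^3$.

We concatenate dips of sizes $x_1,x_2,\dots$, possibly cut short, and then repeat the last score until time $T$. Any such sequence satisfies
$$V_T\le u\sum_{i\ge2}|x_i-x_{i-1}|\le2u\sum_ix_i.\tag{6}$$
In both parts $u\le V/(2T)$. Hence $uX\le uN\le B/2$, and the scores lie in $[0,B]$.

**Part (a).** Take $u=V/(2T)$. Define the probability measure
$$\pi(x)=\bar x\,\frac{\mu(x)}{x},\qquad \bar x=\Big(\sum_x\frac{\mu(x)}x\Big)^{-1}.$$
Then $\mathbb E_\pi[x\mathbf 1\{x\in F\}]=\bar x\mu(F)$ for every set $F$, and in particular $\mathbb E_\pi x=\bar x$.

As long as at least $X$ steps remain, draw a size independently from $\pi$ and append a full dip of that size. Then $\sum_ix_i\le T$, so every realization has $V_T\le V$ by (6).

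Condition on the seed and on the history before some dip. Let $c(x)$ and $w(x)$ be the number of covers and the excess width in this dip if its size is $x$. The number of loose covers among its first $k$ covers is
$$\min\{c(x),k\}-\sum_{r=1}^k\mathbf 1\{x\in E_r\}.$$
Since $c(x)\le x$ and $k\le x$, we have $\min\{c(x),k\}\ge kc(x)/x$. Each loose cover costs at least $(1-1/k)ux$, so
$$w(x)\ge(k-1)u\Big[c(x)-\frac xk\sum_{r=1}^k\mathbf 1\{x\in E_r\}\Big].$$
Averaging over $\pi$ and applying Proposition 5 gives
$$\mathbb E_\pi w(x)\ge(k-1)u\ \mathbb E_\pi\big[c(x)-2x/k^3\big].$$

There are at most $T$ dips, and whether a dip is started depends only on the past. We may therefore sum this conditional inequality over the dips. By validity, the expected total number of covers is at least $(1-\alpha)T$. Fewer than $X$ steps lie outside the dips. Hence
$$\mathbb E\,W_T\ge(k-1)u\Big[(1-\alpha)T-X-\frac{2T}{k^3}\Big]\ge\frac V2(k-1)\Big(1-\alpha-\frac3{k^3}\Big)\ge\frac V2\big((1-\alpha)\Lambda(N)-9\big).$$
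The last step uses $k-1=\Lambda(N)-7$ and $3(k-1)\le k^3$. The expectation averages over finitely many score sequences, so one of them satisfies the bound.

**Part (b).** Take $u=V/(2kT)$. Start a new dip as long as at least $X$ steps remain and the sizes used so far sum to at most $kT-X$. Choose its size in the support of $\mu$ and outside $E_1\cup\dots\cup E_k$. This is possible because the union has mass at most $2/k^2<1$. Cut the dip short immediately after its $k$th cover, if there is one.

The method is deterministic, so this defines a fixed sequence. Every cover inside a dip is loose. Also $\sum_ix_i\le kT$, so $V_T\le V$ by (6).

Suppose the construction stops because $\sum_ix_i>kT-X\ge(k-1)T$. Dips with fewer than $k$ covers ran to full length, so their sizes sum to at most $T$. The sizes of the other dips thus sum to at least $(k-2)T$. Each of these dips has $k$ loose covers and costs at least $(k-1)ux_i$. Therefore
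$$W_T\ge(k-1)(k-2)uT\ge\frac V2(k-3).$$

Otherwise the construction stops because fewer than $X$ steps remain. By validity, the dips contain at least $(1-\alpha)T-X\ge T/3$ covers. Each costs at least $(1-1/k)uk^3$, so
$$W_T\ge\frac V2\cdot\frac{k(k-1)}3\ge\frac V2(k-3).$$
Since $k-3=\Lambda(N)-9$, this proves (b). ∎

### A.5 Proof of Theorem 4

**Upper bound.** Put $h=(V+B)/(2\alpha T)$, $q_1=B$ and $q_t=s_{t-1}+h$. Each miss requires a rise of more than $h$, and the total rise is at most $(V+B)/2$. So there are at most $\alpha T$ misses. The total fall is also at most $(V+B)/2$, which gives
$$W_T\le B+hT+\frac{V+B}2\le\frac V\alpha+2V\le\frac{2V}\alpha.$$

**Lower bound.** The hypotheses give $\alpha T\ge1$. Put $M=\lceil8\alpha T\rceil\le9\alpha T$ and $h=V/(18\alpha T)\le B$. Each step is independently a *spike* with probability $2\alpha$. Call a step *live* if fewer than $M$ spikes precede it. A live spike has an independent score uniform on $[0,h]$, and all other scores are 0. Every realization has $V_T\le2Mh\le V$. By Markov's inequality, each step is live with probability at least $3/4$.

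Let $\theta_t=\min\{1,(q_t/h)_+\}$ on live steps and $\theta_t=0$ otherwise. Given the past and the seed, a live step misses with probability at least $2\alpha(1-\theta_t)$. Its score is stochastically smaller than a uniform variable on $[0,h]$, so its expected excess is at least $h\theta_t^2/2$.

Validity gives $2\alpha\big(\tfrac34T-\mathbb E\sum_t\theta_t\big)\le\alpha T$, that is, $\mathbb E\sum_t\theta_t\ge T/4$. By Jensen's inequality,
$$\mathbb E\,W_T\ge\frac{hT}{32}=\frac V{576\,\alpha}.\qquad∎$$

### A.6 Proof of Corollary 1

Theorems 1 and 2 give $\mathcal W^{\rm ind}=O(V/\alpha+V\Lambda(N))$. Theorem 4 gives $\mathcal W^{\rm ind}\ge\mathcal W^{\rm eq}\ge V/(576\alpha)$, which matches this when $\Lambda(N)<36$. When $\Lambda(N)\ge36$, Theorem 3(a) also gives $\mathcal W^{\rm ind}\ge V\Lambda(N)/8$. This proves the stated orders.

The deterministic limit follows from Theorems 1, 2 and 3(b). For randomized methods, Theorem 3(a) gives the lower limit. For the upper limit, put $\beta=\Lambda(N)^{-1/2}$, which is eventually less than $\alpha$. With probability $\alpha-\beta$, play negative thresholds throughout, and otherwise run SCI at level $\beta$. The expected number of misses is at most $\alpha T$. By Theorem 2, the expected excess width is at most
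$$(1-\alpha+\beta)\Big(\frac12+o(1)\Big)V\Lambda(N).\qquad∎$$

### A.7 Proof of Theorem 5

Under (1), a cover lowers the threshold by an amount in $[\alpha\eta,\frac35\eta]$. A miss raises it by an amount in $[\frac45\eta,\frac75\eta]$. Put $\eta_0=B/(2\sqrt{\alpha n})$.

**Case $\eta\ge\eta_0$.** Take $s_t=B$ for all $t$. Eventually a cover is followed by a miss. The threshold at such a miss lies in $[B-\frac35\eta,B)$, so the next threshold lies in $[B+\frac15\eta,B+\frac75\eta]$. At most $7/(5\alpha)+1$ covers follow before the next miss, and the pattern repeats. Each cycle has length at most $2/\alpha$ and excess at least $\eta/5$. Hence
$$\liminf_{T\to\infty}\frac{W_T}T\ge\frac{\alpha\eta_0}{10}=\frac B{20}\sqrt{\frac\alpha n}.$$

**Case $\eta<\eta_0$.** Alternate *high* blocks of $n$ scores equal to $B$ with *low* blocks of $n$ scores equal to 0. Then $V_T\le BT/n$. Suppose the limsup of the miscoverage frequency is at most $\alpha\le1/5$. A high block with no cover contributes $n$ misses in a period of length $2n$. So, asymptotically, at least $3/5$ of the high blocks contain a cover.

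After such a block, the $j$th threshold of the next low block is at least $B-\frac35\eta j$. This is at least $\frac7{10}B$ for $j\le\sqrt{\alpha n}$. Since $1\le\sqrt{\alpha n}\le n$, the low block has at least $\frac12\sqrt{\alpha n}$ such steps. Therefore
$$\liminf_{T\to\infty}\frac{W_T}T\ge\frac35\cdot\frac1{2n}\cdot\frac{\sqrt{\alpha n}}2\cdot\frac{7B}{10}\ge\frac B{20}\sqrt{\frac\alpha n}.\qquad∎$$
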